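# Multi-task Linear Regression in One Round: Eigenvalues, Balancedness and Bits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Matrix-weighted regularization (Kim, 2026) pools related regression tasks without a lower bound on the eigenvalues of their second moments, but it uses each of these matrices in full. We ask how much of them the tasks must disclose. Each of $m$ tasks has $n$ observations in dimension $d$, has a second moment with spectrum in $[\rho,1]$, and broadcasts one message of $b$ bits on average. Once $b$ suffices to send a vector, the pooled term $d/(mn)$ of the minimax prediction risk becomes $d/(\gamma mn)$, where $\gamma=\min\{1,\rho+b/(d^2\log(e/\rho))\}$. We also find the exact asymptotic constant. Lossless pooling takes $\frac18d^2\log_2(1/\rho)$ bits per task when the balancedness constant is at least two. At $\rho=0$, no finite budget brings the worst-case risk below $(d-3)/n$, even for identical parameters and nearly perfect balance. Thus balancedness can replace eigenvalue lower bounds in centralized estimation, but not in one-round estimation.

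## 1 Introduction

Multi-task learning is useful when many sites hold small, related datasets. Such sites often release a single summary of their data. This paper determines how long that summary must be.

**Problem Setup.** Task $j\in[m]$ observes $Y_j=X_j\theta_j^\star+\text{noise}$, with second moment $\Sigma_j=X_j^\top X_j/n$. Except for a fraction $\varepsilon$ of outliers, the parameters lie within distance $\delta$ of a common point.

**Two Ways to Pool.** If $\rho I\preceq\Sigma_j\preceq I$ and the parameters coincide, averaging the local least squares fits has risk at most $d/(\rho mn)$, and each task sends one vector. Kim (2026) removes the dependence on $\rho$ by using the penalty $\|\theta_j-\beta\|_{\Sigma_j}$. That result needs only *balancedness*, $\Sigma_j\preceq B\Sigma_S$, where $\Sigma_S$ is the average over the inliers. To evaluate the penalty, however, one needs a matrix from every task. *Is this cost inherent, or does balancedness also allow short summaries?*

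### 1.1 Overview of Results

**Theorem 1 (Informal).** Suppose each task broadcasts once, using $b$ bits on average.

1. **Rate:** The $m$ tasks are worth $\gamma m$ fully disclosed tasks, up to universal constants.
2. **Constant:** In the limit, lossless pooling is possible exactly when $b\ge\frac12\varphi_Bd^2\log_2(1/\rho)$. Here $\varphi_B=(B-1)/B^2$ for $B\le2$ and $\varphi_B=1/4$ for $B\ge2$, with $B$ normalized as in Section 4.
3. **Impossibility:** Without an eigenvalue lower bound, finite messages save at most three of a task's $d$ degrees of freedom.

### 1.2 Background

The relatedness model is due to Duan and Wang (2023). Tian, Li and Avella Medina (2026) study optimal rates for contaminated tasks under local strong convexity, without a bit budget.

The closest statistical result is Corollary 1 of Duchi, Jordan, Wainwright and Zhang (2014), on distributed regression with fixed designs and Euclidean loss. Even with enough bits to send a vector, its upper and lower bounds differ by the condition number. The regression bound of Braverman et al. (2016), like theirs, comes from Gaussian mean estimation, so it cannot force more than order $d$ bits per machine. We determine the dependence on the condition number when each design is known only to its owner.

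Quadratic lower bounds are known for optimization and streaming (Clarkson and Woodruff, 2009; Arjevani and Shamir, 2015; Dagan, Kur and Shamir, 2019). They concern memory or total communication. For constant-factor least squares, a few rounds let the $d^2$ cost be paid only once (Ghadiri et al., 2024). In our problem it is paid per task, and it grows without limit as $\rho\to0$.

Our lower bound follows the Fisher information approach of Barnes, Han and Özgür (2020). Its main step, Lemma 3, is a continuous relative of two indexing arguments: the hidden column of Arjevani and Shamir, and the hidden scale of Clarkson and Woodruff. Our protocols use standard components, namely modulo quantization with side information (Wyner and Ziv, 1976; Davies et al., 2021), penalized least squares (Birgé and Massart, 2001), and resilient means (Steinhardt, Charikar and Valiant, 2018).

### 1.3 Notation

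We write $\|x\|_A^2=x^\top Ax$. Unmarked norms are Euclidean or operator norms. The symbols $C,C_0,\lesssim$ involve universal constants only. Logarithms and entropies are natural, and $\Lambda=\log(e/\rho)$. A random vector $\xi$ has *proxy* $A$ if $\mathbb Ee^{\langle x,\xi\rangle}\le e^{\|x\|_A^2/2}$ for all $x$.

Let $\varphi(x)=x(1-x)$ for $0\le x\le1/2$ and $\varphi(x)=1/4$ for $x\ge1/2$. This function is concave, nondecreasing and 1-Lipschitz, and $\varphi_B=\varphi(1-1/B)$.

## 2 Problem Setup

Throughout, $m\ge2$ and $n\ge d\ge6$. The designs $X_j\in\mathbb R^{n\times d}$ are fixed, the parameters range over $\mathbb R^d$, and the noise vectors are independent $N(0,I_n)$.

**Definition 1 (Task Relatedness).** The tasks are $(\varepsilon,\delta)$-related if there are $S\subseteq[m]$ and $\theta^\star\in\mathbb R^d$ such that $|S^c|\le\varepsilon m$ and $\|\theta_j^\star-\theta^\star\|\le\delta$ for all $j\in S$.

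**Definition 2 (Protocol).** The tasks share a random seed $\omega$, independent of the data. Task $j$ broadcasts a binary string $M_j$ computed from $(X_j,Y_j,\omega)$. For each $j$ and $\omega$, the possible strings form a prefix-free set, which may consist of the empty string alone. Task $j$ then computes $\hat\theta_j$ from $\omega$, all messages and its own data. The protocol has *budget* $b$ if $\mathbb E_\omega\sum_j|M_j|\le mb$ for all admissible designs and all responses.

**Performance Measure.** Let
$$\mathfrak M=\inf\ \sup\ \frac1m\sum_{j=1}^m\mathbb E\|\hat\theta_j-\theta_j^\star\|_{\Sigma_j}^2 .$$
The infimum is over protocols with budget $b$. The supremum is over the admissible instances: those that are $(\varepsilon,\delta)$-related and satisfy Assumption 1 below.

## 3 Methodologies

For $\rho>0$, let $\tilde\theta_j$ be the local least squares estimate, and set
$$h=(nd)^{-1/2},\qquad N=\lceil m^3d^3/\rho\rceil,\qquad \lambda^2=8(d+\log m)/n .$$
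Given an accuracy $\eta\in(0,1]$, Lemma 1 encodes a matrix $\tilde\Sigma_j$ with $e^{-\eta}\Sigma_j\preceq\tilde\Sigma_j\preceq e^\eta\Sigma_j$.

**Algorithm 1 (One-Round Matrix-Weighted Regression).**

1. Round each coordinate of $\tilde\theta_j$ to an adjacent multiple of $h$, independently and without bias. Call the result $\check\theta_j$.
2. Draw a shared $\zeta$ uniformly from $[0,Nh)^d$. Put $c(x)=Nh\lfloor(x+\zeta)/(Nh)\rfloor$ and $v_j=\check\theta_j-c(\check\theta_j)$.
3. In *vector mode*, every task broadcasts $v_j$. In *matrix mode*, the members of a shared uniform $t$-subset $\mathcal K\subseteq[m]$ broadcast $(v_j,\tilde\Sigma_j)$.
4. Task $j$ computes one of the fits $\hat v_j$ below and returns
$$\hat\theta_j=\arg\min_\theta\Big\{\tfrac1{2n}\|Y_j-X_j\theta\|^2+\lambda\|\theta-\hat v_j-c(\check\theta_j)\|_{\Sigma_j}\Big\}.$$

Given $\zeta$, the vector $v_j$ takes $N^d$ values, so it costs $O(d\log(md/\rho))$ bits. Step 4 is Kim's objective with the center held fixed.

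**Specific Instantiations.** In matrix mode, task $j$ uses the summaries of $U=\mathcal K\cup\{j\}$.

- **Weighted mean (matrix mode).** Take $\hat v_j=(\sum_{i\in U}\tilde\Sigma_i)^{-1}\sum_{i\in U}\tilde\Sigma_iv_i$.
- **Penalized fit (matrix mode).** Let $(\hat O,\hat\beta)$ minimize $n\sum_{i\in U\setminus O}\|v_i-\beta\|^2_{\tilde\Sigma_i}+96|O|(d+\log m)$ over $O\subseteq U$ and $\beta$, with a fixed rule for ties. Take $\hat v_j=v_j$ if $j\in\hat O$, and $\hat v_j=\hat\beta$ otherwise.
- **Resilient mean (vector mode).** Let $m_0=\lfloor\varepsilon m\rfloor$, and let $\bar v_{J}$ denote the mean over $J$. Minimize $\max_{J'\subseteq J,\,|J'|=m-2m_0}\|\bar v_{J'}-\beta\|$ over $\beta$ and sets $J$ of size $m-m_0$. Take $\hat v_j$ to be the minimizing $\beta$.

We make no claim that these procedures run in polynomial time.

## 4 Our Assumption: Normalized Balancedness

**Assumption 1.** For given $\rho\in[0,1]$ and $B\in(1,\infty]$,
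$$\rho I\preceq\Sigma_j\preceq I\quad(j\in[m]),\qquad \Sigma_S:=\frac1{|S|}\sum_{j\in S}\Sigma_j\succeq B^{-1}I .$$

This implies Kim's condition $\Sigma_j\preceq B\Sigma_S$, so all our lower bounds remain valid when that condition replaces $\Sigma_S\succeq B^{-1}I$. The choice $B=\infty$ imposes no balance, so upper bounds proved for it also remain valid. This covers every result below except the upper bound in Theorem 3 for $B<2$, which we prove only under Assumption 1.

## 5 Results for Linear Model

### 5.1 Minimax Rate

**Theorem 2.** Let $\rho\in(0,1]$, $B\in[4,\infty]$ and $b\ge C_0d\log(md/\rho)$, and put
$$\gamma=\min\Big\{1,\ \rho+\frac{b}{d^2\log(e/\rho)}\Big\}.$$
Then
$$\min\Big\{\frac dn,\ \frac d{\gamma mn}+\delta^2+\frac{\varepsilon d}n\Big\}\ \lesssim\ \mathfrak M\ \lesssim\ \min\Big\{\frac dn,\ \frac d{\gamma mn}+\delta^2+\frac{\varepsilon d\log m}n\Big\}.$$
The lower bound holds for every $b\ge1$.

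**Discussion.** The bounds match up to constants, apart from a factor $\log m$ in the outlier term. For budgets up to $\rho d^2\Lambda$, the factor $1/\rho$ incurred by plain averaging cannot be avoided. Beyond that point, it is rate optimal for a random subset of tasks to disclose their matrices.

### 5.2 Exact Constant

**Theorem 3.** Fix $B\in(1,\infty]$ and $\varepsilon=\delta=0$. Consider any sequence with $m,d\to\infty$, $\rho\to0$, $\log m=O(d)$ and
$$\frac{b}{\frac12d^2\log_2(1/\rho)}\to\tau\in(0,\infty).$$
Then
$$\frac{mn}{d}\,\mathfrak M\ \to\ \max\Big\{1,\frac{\varphi_B}{\tau}\Big\}.$$

**Discussion.** A task with $r$ strongly observed directions must describe an $r$-dimensional subspace. This involves $r(d-r)$ angles, each to precision $\sqrt\rho$. Balancedness forces $r\ge d/B$ on average, which excludes the most expensive value $r=d/2$ exactly when $B<2$. The theorem shows that no encoding can avoid this cost, even one that mixes the responses with the design.

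### 5.3 No Eigenvalue Lower Bound

**Theorem 4.** Let $\rho=0$ and $1/B<1-3/d-1/m$. For every finite $b$ and all $\varepsilon,\delta\ge0$,
$$\frac{d-3}n\le\mathfrak M\le\frac dn .$$

**Discussion.** At $\varepsilon=\delta=0$ the centralized risk is $d/(mn)$, so almost all the benefit of pooling is lost. The proof uses the unbounded parameter space, which is also the setting of Kim's linear-model theorem. Unboundedness alone is not the obstacle, since Theorem 2 allows it too.

## 6 Conclusion

In one round, the eigenvalue lower bound determines the length of an efficient summary, and balancedness determines its leading constant. We leave open the tradeoff for several rounds, and the constant for $B<2$ when the pooled second moment is itself unknown and ill-conditioned.

# Supplementary Materials

## A Geometry of Second Moments

**Lemma 1 (Matrix Code).** For $\rho,\eta\in(0,1]$, there is a prefix-free code that assigns to each $\rho I\preceq\Sigma\preceq I$ a matrix $\tilde\Sigma$ with $e^{-\eta}\Sigma\preceq\tilde\Sigma\preceq e^\eta\Sigma$. Its length in bits is at most
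$$\frac{d^2\Lambda}{2\log2}\,\varphi\Big(1-\frac{\operatorname{Tr}\Sigma}d\Big)+C\big(d\Lambda+d^2\log(e/\eta)\big).$$

*Proof.* Give the positive definite cone the metric $\min\{s:e^{-s}\Sigma\preceq\Sigma'\preceq e^s\Sigma\}$ and the measure of Lemma 7. Both are invariant under congruence, so balls of equal radius have equal measure.

For independent uniform variables $x,x'$ on $[0,1]$, we have $\mathbb E\log|x-x'|=-3/2$. By $2\sinh(s/2)\ge s$ and Jensen's inequality, a ball of radius $\eta/2$ therefore has measure at least
$$c_d\,\eta^d(\eta e^{-3/2})^{d(d-1)/2}.\tag{1}$$

For $p\in\{0,\dots,d\}$, take a maximal $\eta$-separated subset of $\{\rho I\preceq\Sigma\preceq I:\ d-\operatorname{Tr}\Sigma\le p\}$. It is an $\eta$-net, and the open balls of radius $\eta/2$ around its points are disjoint. For $x\in[\rho,1]$,
$$\log(1/x)=(1-x)\log(1/x)+x\log(1/x)\le\Lambda(1-x).$$
Hence, for a matrix in one of these balls with eigenvalues $x_i$, the numbers $t_i=\frac12-\log x_i$ lie in $[0,\Lambda]$ and sum to at most $p\Lambda+d$. Let $F(s)$ be the fraction of them exceeding $s$. Jensen's inequality gives
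$$\sum_{i<i'}|t_i-t_{i'}|=d^2\int_0^\Lambda F(1-F)\,ds\le d^2\Lambda\,\varphi(p/d+1/\Lambda).$$
Since $2\sinh(s/2)\le e^{s/2}$, the union of the balls has measure at most $c_d\Lambda^d\exp\{\frac12d^2\Lambda\varphi(p/d)+\frac12d^2\}$. Dividing by (1) bounds the size of the net.

Encode $p=\lceil d-\operatorname{Tr}\Sigma\rceil$, followed by the index of a nearest net point. The stated length follows because $\varphi$ is 1-Lipschitz. ∎

## B Proofs of the Upper Bounds

Local least squares has risk at most $d/n$ and uses no bits. This proves the upper bound in Theorem 4, and lets us assume $\delta^2\le d/n$ and $\varepsilon\le1/4$ in Theorem 2.

### B.1 Removing the Modulus

Let $\theta_j^\circ=\theta^\star$ for inliers and $\theta_j^\circ=\theta_j^\star$ for outliers. Define
$$v_j^\circ=\check\theta_j-c(\theta_j^\circ),\qquad v_j^\star=\theta_j^\star-c(\theta_j^\circ).$$
Given $\zeta$, the $v_j^\star$ are $(\varepsilon,\delta)$-related, with center $v^\star=\theta^\star-c(\theta^\star)$. The errors $v_j^\circ-v_j^\star$ are independent. By Hoeffding's lemma and $\Sigma_j\preceq I$, they have proxies
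$$(1+1/d)\,\Sigma_j^{-1}/n.\tag{2}$$
Let $\hat v_j^\circ$ be the fit computed from the $v_i^\circ$ in place of the $v_i$.

**Lemma 2.** Algorithm 1 satisfies
$$\mathbb E\|\hat\theta_j-\theta_j^\star\|_{\Sigma_j}^2\le\mathbb E\min\{\|\hat v_j^\circ-v_j^\star\|_{\Sigma_j}^2,\,4\lambda^2\}+\frac C{mn}.$$

*Proof.* Step 4 projects $\hat v_j+c(\check\theta_j)$, in the $\Sigma_j$-norm, onto the ball of radius $\lambda$ around $\tilde\theta_j$. Let $D=n\|\tilde\theta_j-\theta_j^\star\|^2_{\Sigma_j}\sim\chi_d^2$. If $D>n\lambda^2$, the loss is at most $4D/n$, and
$$\mathbb E[D;\,D>n\lambda^2]\le8e^{-n\lambda^2/8}\,\mathbb Ee^{D/4}\le8/m.$$
Otherwise the ball contains $\theta_j^\star$. The projection then cannot increase the loss, and it leaves a loss of at most $4\lambda^2$.

For fixed $x,x'$, we have $\mathbb P(c(x)\ne c(x'))\le\|x-x'\|_1/(Nh)$. Also $\mathbb E\|\check\theta_i-\theta_i^\circ\|_1\le3d/\sqrt{\rho n}$. So $c(\check\theta_i)=c(\theta_i^\circ)$ for all $i$, except with probability at most $3/(m^2d)$. The exceptional event contributes at most $12\lambda^2/(m^2d)\lesssim1/(mn)$. ∎

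In matrix mode, draw $j$ uniformly from $[m]$. By symmetry, $j$ is uniform on $U$ given $U$. It therefore suffices to bound the average loss over a fixed $U$, where $|U|\ge\max\{t,1\}$.

### B.2 Upper Bound in Theorem 3

Use the weighted mean with $\eta=1/\Lambda$. Assumption 1 gives $m^{-1}\sum_j\operatorname{Tr}\Sigma_j\ge d/B$. By Lemma 1 and concavity, the length of $(v_j,\tilde\Sigma_j)$, averaged over $j$, is at most
$$\bar b=(\varphi_B+o(1))\,\tfrac12d^2\log_2(1/\rho),$$
uniformly over admissible designs. Thus $t=\min\{m,\lfloor mb/\bar b\rfloor\}$ meets the budget, and $t/m\to\min\{1,\tau/\varphi_B\}$.

The fit $\hat v_j^\circ$ is unbiased. By (2), its covariance is at most $(1+1/d)e^\eta(n\sum_{i\in U}\tilde\Sigma_i)^{-1}$. Its average risk over $U$ is therefore at most $(1+1/d)e^{2\eta}d/(nt)$. Lemma 2 completes the proof. ∎

### B.3 Upper Bound in Theorem 2

**Case 1: $b/(d^2\Lambda)\ge\rho$.** Use the penalized fit with $\eta=1$. A message costs at most $\bar b=C(d^2\Lambda+d\log(md/\rho))$ bits. Taking $t=\min\{m,\lfloor mb/\bar b\rfloor\}$ gives $|U|\gtrsim\gamma m$.

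Fix $U$. Multiply the $i$-th vector by $(n\tilde\Sigma_i)^{1/2}$ and stack over $i\in U$. This turns $(v_i^\star)$ into $\mu$, $(v_i^\circ)$ into $\mu+\xi$, and the fits into $\hat\mu$. By (2), $\xi$ has proxy $6I$. Let $E_O$ be the image of the tuples that are constant outside $O$, and let $P_O$ project onto it. Then $\dim E_O\le d(1+|O|)$.

For $O^\star=U\setminus S$, some $\mu^\star\in E_{O^\star}$ satisfies $\|\mu^\star-\mu\|^2\le en|U|\delta^2$. By optimality of the fit,
$$\|\hat\mu-\mu\|^2\le\|\mu^\star-\mu\|^2+2\langle\xi,\hat\mu-\mu^\star\rangle+96(|O^\star|-|\hat O|)(d+\log m).$$
Since $\hat\mu-\mu^\star\in E_{\hat O\cup O^\star}$, the cross term is at most
$$4\|P_{\hat O\cup O^\star}\xi\|^2+\tfrac12\|\hat\mu-\mu\|^2+\tfrac12\|\mu^\star-\mu\|^2.$$
Apply Lemma 5 to the vectors $P_{O\cup O^\star}\xi/\sqrt6$ with $x_O=|O|\log m$, noting that $\sum_Oe^{-x_O}\le e$. The penalty absorbs the terms in $|\hat O|$, which leaves
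$$\mathbb E\|\hat\mu-\mu\|^2\lesssim n|U|\delta^2+d+|O^\star|(d+\log m).$$
Divide by $n|U|$, and use $\Sigma_i\preceq e\tilde\Sigma_i$ and $\mathbb E[|O^\star|/|U|]=\mathbb P(j\notin S)\le\varepsilon$. Lemma 2 gives the claim.

**Case 2: $b/(d^2\Lambda)<\rho$.** Now $\gamma\le2\rho$, and the assumption on $b$ gives $\rho\ge1/d$. Use the resilient mean, which meets the budget if $C_0$ is large enough.

Let $Z$ be the maximum of $\|\bar v^\circ_{J'}-v^\star\|$ over sets $J'\subseteq S$ of size $m-2m_0$. The optimal value of the fit is at most $Z$, and the optimal $J$ contains one of these sets. Hence $\|\hat v_j^\circ-v^\star\|\le2Z$.

There are at most $m^{2m_0}$ such sets, and each averaged error has proxy $4I/(\rho mn)$. Lemma 5 gives
$$\mathbb EZ^2\lesssim\delta^2+\frac{d+m_0\log m}{\rho mn}\le\delta^2+\frac d{\rho mn}+\frac{\varepsilon d\log m}n.$$
In Lemma 2, bound the minimum by $(2Z+\delta)^2$ for inliers and by $4\lambda^2$ for outliers. ∎

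## C Proofs of the Lower Bounds

### C.1 An Inequality across Scales

Suppose a message about a matrix $G$ helps to separate $Ga$ from noise, for an independent direction $a$. We show that the message must then carry information about $G$ at every resolution down to $1/\|a\|$. Define
$$\ell(s)=\Big(1+\frac1s\Big)^2\Big(\log(1+s)-\frac s{1+s}\Big)=\sum_{i\ge0}\frac1{i+2}\Big(\frac s{1+s}\Big)^i .$$
This function is increasing, and $\ell(s)\ge\max\{\frac12,\log s-1\}$.

**Lemma 3.** Let $G\in\mathbb R^{r\times k}$, with $k\ge2$, and $z\in\mathbb R^r$ be standard Gaussian. Let $a$ be uniform on the sphere of radius $R$ in $\mathbb R^k$. Assume that the three are independent, and put $w=Ga+z$. If $M$ is a discrete function of $G$, then
$$\mathbb E\big\|\mathbb E[z\mid M,a,w]\big\|^2\le\frac r{1+R^2}+\frac{2H(M)}{(k-1)\,\ell(R^2)}.$$

*Proof.* **Step 1: Centering.** The vector $\mathbb E[z\mid a,w]=w/(1+R^2)$ has mean square $r/(1+R^2)$. Put
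$$u(M,a,w)=\mathbb E[z\mid M,a,w]-\frac w{1+R^2},\qquad J=\mathbb E\|u\|^2.$$
By orthogonality, it suffices to bound $J$. Since $z-Ga/R^2=(1+R^{-2})\big(z-w/(1+R^2)\big)$,
$$\mathbb E\langle u,\,z-Ga/R^2\rangle=(1+R^{-2})J.\tag{3}$$

**Step 2: Copies at a Given Scale.** Let $Q=(q_0,\dots,q_{k-1})$ be an independent Haar orthogonal matrix. Put $g_i=Gq_i$, $\Gamma=(g_1,\dots,g_{k-1})$ and $\mathcal W=(M,Q,g_0)$. The matrix $\Gamma$ is standard Gaussian and independent of $(Q,g_0)$, so $I(\Gamma;\mathcal W)\le H(M)$.

For $0<s\le R^2$, let $\Gamma_s=\sqrt s\,\Gamma+(z_1,\dots,z_{k-1})$, with fresh standard Gaussian $z_i$. For $i\ge1$, set
$$a_i=\sqrt{R^2-s}\,q_0+\sqrt s\,q_i,\qquad u_i=u(M,a_i,Ga_i+z_i).$$
Each $u_i$ is a function of $(\mathcal W,\Gamma_s)$, and $(G,a_i,z_i)$ has the law of $(G,a,z)$.

By orthogonal invariance, $\mathbb E[q_i\mid G,a_i,z_i]=\sqrt s\,a_i/R^2$. Also $g_i-\mathbb E[g_i\mid\Gamma_s]=(g_i-\sqrt s\,z_i)/(1+s)$. Together with (3), these identities give
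$$\mathbb E\big\langle u_i,\ g_i-\mathbb E[g_i\mid\Gamma_s]\big\rangle=-\frac{\sqrt s}{1+s}(1+R^{-2})J.$$
On the left, the first $g_i$ may be replaced by $\mathbb E[g_i\mid\mathcal W,\Gamma_s]$. Applying Cauchy–Schwarz and summing over $i$,
$$\Delta(s):=\mathbb E\big\|\mathbb E[\Gamma\mid\mathcal W,\Gamma_s]-\mathbb E[\Gamma\mid\Gamma_s]\big\|_F^2\ge\frac{(k-1)s}{(1+s)^2}(1+R^{-2})^2J.\tag{4}$$

**Step 3: Integration over Scales.** The quantity $\Delta(s)$ is the reduction in minimum mean squared error obtained by revealing $\mathcal W$. Apply Lemma 6 with and without conditioning on $\mathcal W$. As $\mathcal W\to\Gamma\to\Gamma_{R^2}$ is a Markov chain,
$$\frac12\int_0^{R^2}\Delta(s)\,ds=I(\Gamma;\Gamma_{R^2})-I(\Gamma;\Gamma_{R^2}\mid\mathcal W)=I(\mathcal W;\Gamma_{R^2})\le H(M).$$
By (4), the left side is at least $\frac12(k-1)\ell(R^2)J$. ∎

### C.2 Hard Tasks

Let $\rho,\eta\in(0,1/4]$ and $d=r+k$, with $r\ge1$ and $k\ge3$. All tasks share one parameter $\theta^\star$, with prior
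$$\vartheta:=\frac{\sqrt n\,\theta^\star}{1+\eta}\sim N(0,TI_d),\qquad T=d/\rho^3.$$
The design $X_j$ consists of $\sqrt n\,A_j/(1+\eta)$, for a $d\times d$ matrix $A_j$, followed by zero rows. The responses in the zero rows are pure noise, and we reveal them as part of $\omega$. The first $d$ responses are $A_j\vartheta$ plus standard Gaussian noise. With estimates rescaled like $\theta^\star$, the loss is $\|A_j(\hat\vartheta_j-\vartheta)\|^2/n$.

A *hard task* has a fixed window of $r$ coordinates, with coordinate projection $\Pi_j$. Listing those coordinates first,
$$A_j=\begin{pmatrix}I_r&\alpha G_j\\0&2\sqrt\rho\,I_k\end{pmatrix},\qquad\alpha=\frac\eta{3\sqrt d}.$$
The $G_j$ are independent standard Gaussian matrices conditioned on $\|G_j\|\le3\sqrt d$. By Gaussian concentration, this event has probability at least $p_d:=1-e^{-d/2}$.

Since $\|\alpha G_j\|\le\eta$, we have $\|A_j\|\le1+\eta$, $\|A_j^{-1}\|\le(1+\eta)/(2\sqrt\rho)$ and $A_j^\top A_j\succeq\Pi_j-\eta I$. Consequently, every realization satisfies
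$$\rho I\preceq\Sigma_j\preceq I,\qquad\Sigma_j\succeq\Pi_j-3\eta I.\tag{5}$$

Any remaining tasks have deterministic $A_j$. For each task, let the score $\psi_j$ be $A_j^\top$ times the noise in its first $d$ responses, and put $\bar\psi_j=\mathbb E[\psi_j\mid M_j,\vartheta,\omega]$. Define
$$K=\frac{90d}{\eta^2(k-2)},\qquad\ell_\rho=\max\{\tfrac12,\ \Lambda-2-2\log\Lambda\},$$
$$\Phi(b)=\frac1{p_d}\Big[K\rho d+\frac{2(b+1)\log2}{k-1}\Big(\frac1{\ell_\rho}+\frac K{\Lambda^2}\Big)\Big].$$
Note that $\ell_\rho\gtrsim\Lambda$, and that $\ell_\rho/\Lambda\to1$ as $\rho\to0$.

**Proposition 1 (Key Proposition).** Suppose every realization of the designs is admissible. Then any protocol with budget $b$ satisfies
$$\sum_{j\text{ hard}}\mathbb E\|\Pi_j\bar\psi_j\|^2\le m\,\Phi(b).$$
Moreover, $\mathbb E\|(I-\Pi_j)\bar\psi_j\|^2\le(\eta^2+4\rho)d$ for each hard task.

*Proof.* Fix $\omega$ and a hard task, and drop its index. It observes $G$ together with
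$$y_1=\vartheta_1+\alpha G\vartheta_2+z,\qquad y_2=2\sqrt\rho\,\vartheta_2+z'.$$
Its score is $(z,\ \alpha G^\top z+2\sqrt\rho\,z')$. The second claim follows from Jensen's inequality.

**Step 1: Change of Variables.** Let $\mu=\mathbb E[\vartheta_2\mid y_2]$ and $a=\alpha(\vartheta_2-\mu)$. Then $a$ is independent of $y_2$, with law $N(0,\alpha^2(4\rho+1/T)^{-1}I_k)$. Using $\mathbb E[1/\chi_k^2]=1/(k-2)$, its norm $R$ satisfies
$$\mathbb ER^{-2}\le K\rho/2,\qquad1+\mathbb ER^2\le1/\rho.\tag{6}$$
Put $w=Ga+z$ and $y=y_1-\alpha G\mu=\vartheta_1+w$. The message is a function $M=M_{y,y_2}(G)$. Extend it by a new symbol on $\{\|G\|>3\sqrt d\}$, and let $\mathbb E_0$ denote expectation with $G$ unconditioned.

The variables $(y,y_2,a,w)$ determine $\vartheta$, and $M$ determines whether $\|G\|\le3\sqrt d$. Hence
$$\mathbb E\|\mathbb E[z\mid M,\vartheta]\|^2\le p_d^{-1}\,\mathbb E_0\|\mathbb E_0[z\mid M,y,y_2,a,w]\|^2.\tag{7}$$

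**Step 2: Freezing the Responses.** For fixed values of $(y,y_2)$, let $u_{y,y_2}=\mathbb E_0[z\mid M_{y,y_2}(G),a,w]$. Let $\pi$ be the density of $N(0,TI_r)$.

Conditioning on $(y,y_2)$ tilts the law of $(G,a,z)$ by $\pi(y-w)$. This factor depends on $(G,a,z)$ only through $w$, so it does not change conditional expectations given $(M,a,w)$. The expectation on the right of (7) is therefore
$$\mathbb E_{y_2}\int\mathbb E_0\big[\pi(y-w)\|u_{y,y_2}\|^2\big]\,dy.$$
Use $\pi(y-w)\le\pi(y)+(\pi(y-w)-\pi(y))_+$. The second term integrates to a total variation distance, which is at most $\|w\|/(2\sqrt T)$. By conditional Jensen, Cauchy–Schwarz and (6), it contributes at most
$$\frac{\mathbb E_0[\|z\|^2\|w\|]}{2\sqrt T}\le\frac{\sqrt3\,r\sqrt{r/\rho}}{2\sqrt T}\le\rho d.$$

**Step 3: Applying Lemma 3.** For the first term, apply Lemma 3 conditionally on $R$:
$$\mathbb E_0\|u_{y,y_2}\|^2\le\frac{K\rho d}2+\frac{2H(M_{y,y_2}(G))}{k-1}\,\mathbb E\frac1{\ell(R^2)}.$$
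By (6) and Markov's inequality, $R^2\ge1/(\rho\Lambda^2)$ except with probability at most $K/(2\Lambda^2)$. Thus $\mathbb E[1/\ell(R^2)]\le1/\ell_\rho+K/\Lambda^2$. Since the code is prefix-free,
$$H(M_{y,y_2}(G))\le\big(1+\mathbb E|M_{y,y_2}(G)|\big)\log2,$$
where the expected length is taken under the conditioned law of $G$.

Let $b_j$ be this length, averaged over independent $y\sim\pi$, $y_2$ and $\omega$. As $K\ge2$, we have shown that $\mathbb E\|\Pi_j\bar\psi_j\|^2\le\Phi(b_j)$. Making these draws for all hard tasks produces admissible designs and some responses, so the budget gives $\sum_jb_j\le mb$. The claim follows because $\Phi$ is affine with nonnegative coefficients. ∎

The next lemma is a form of the van Trees inequality.

**Lemma 4.** Each hard task $j$ satisfies
$$n\,\mathbb E\|\hat\theta_j-\theta^\star\|_{\Sigma_j}^2\ge\frac{r^2}{r+r/T+\sum_{i=1}^m\mathbb E\|\Pi_j\bar\psi_i\|^2}.$$

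*Proof.* Assume the left side is finite. Given $\omega$ and all the data, $\vartheta$ is Gaussian, and the gradient of its log density is $\psi=\sum_i\psi_i-\vartheta/T$. So $(\hat\vartheta_j-\vartheta)\psi^\top$ has conditional mean $I$. Since $A_j$ is an isometry on the window,
$$\mathbb E\langle A_j(\hat\vartheta_j-\vartheta),\,A_j\Pi_j\psi\rangle=r.$$
Condition on $\vartheta$, $\omega$, all messages and the data of task $j$. The tasks are independent given $(\vartheta,\omega)$, so this replaces $\psi$ by $\psi_j+\sum_{i\ne j}\bar\psi_i-\vartheta/T$. Given $(\vartheta,\omega)$, the score terms are independent and centered. Also $\mathbb E\|\Pi_j\psi_j\|^2=r$. Cauchy–Schwarz gives the claim. ∎

### C.3 Lower Bound in Theorem 2

First take $\Sigma_j=I$ and disclose all data. As in Duan and Wang (2023), three normal-means submodels give lower bounds:

- A common unknown parameter gives $\mathfrak M\ge d/(mn)$.
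- Leaving $\lfloor\varepsilon m\rfloor$ parameters unrestricted gives $\mathfrak M\ge\lfloor\varepsilon m\rfloor d/(mn)$.
- Independent uniform signs in all coordinates, of size $\min\{\delta/\sqrt d,1/\sqrt n\}$, give $\mathfrak M\gtrsim\min\{\delta^2,d/n\}$.

It remains to prove $\mathfrak M\gtrsim\min\{d/n,\,d/(\gamma mn)\}$ when $\gamma\le1/4$. In that case $\rho\le1/4$ and $\gamma=\rho+b/(d^2\Lambda)$.

Take $r=\lfloor d/2\rfloor$ and $\eta=1/36$. Let $\lceil m/2\rceil$ tasks be hard, with a common window $\Pi$. Give the others $A_j=(1+\eta)(\sqrt\rho\,\Pi+I-\Pi)$. By (5), $\Sigma_S\succeq(\frac13-3\eta)I=I/4$, so the designs are admissible.

Here $K\lesssim1$, so $\Phi(b)\lesssim\gamma d$ for $b\ge1$. Each task that is not hard has $\mathbb E\|\Pi\bar\psi_i\|^2\le2\rho d$. By Proposition 1 and Lemma 4, every hard task has Bayes risk $\gtrsim d/(n(1+\gamma m))$. At least half of the tasks are hard. ∎

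### C.4 Lower Bounds in Theorems 3 and 4

Make every task hard, and give task $j$ the window $\{(j-1)r+1,\dots,jr\}$ modulo $d$. Each coordinate is covered $\lfloor mr/d\rfloor$ or $\lceil mr/d\rceil$ times, so
$$\Big\|\frac1m\sum_j\Pi_j-\frac rdI\Big\|\le\frac1m.$$
By (5), the designs are admissible whenever
$$r/d-1/m-3\eta\ge1/B.\tag{8}$$
Average Lemma 4 over $j$, and apply Jensen's inequality and Proposition 1:
$$n\,\mathfrak M\ \ge\ \frac{r^2}{r+r/T+(mr/d+1)\big(\Phi(b)+(\eta^2+4\rho)d\big)}.\tag{9}$$

**Theorem 3.** Fix $\eta$ so small that $p=\max\{1/2,1/B\}+4\eta<1$, and let $r=\lceil pd\rceil$. Eventually $k\ge3$ and (8) holds. The quantity $K$ stays bounded, so $\Phi(b)/d\to\tau/(1-p)$. Then (9) gives
$$\liminf\frac{mn}d\,\mathfrak M\ \ge\ \frac p{\tau/(1-p)+\eta^2}.$$
As $\eta\to0$, the right side tends to $\varphi_B/\tau$. The bound $\mathfrak M\ge d/(mn)$ from Section C.3 completes the proof. ∎

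**Theorem 4.** Take $r=d-3$, so that (8) holds for all small $\eta$. The class with eigenvalue bound zero contains the class for every $\rho>0$. Hence (9) bounds its minimax risk for every $\rho\in(0,1/4]$. Let $\rho\to0$ with $m,d,b,\eta$ fixed, so that $\Phi(b)\to0$ and $T\to\infty$. Then let $\eta\to0$. The right side of (9) tends to $r=d-3$. ∎

## D Technical Lemmas

**Lemma 5.** Consider finitely many random vectors $\xi_i$ with proxy $I$, where $\xi_i$ lies in a fixed subspace of dimension at most $d_i$. For any real numbers $x_i$,
$$\mathbb E\max_i\big(\|\xi_i\|^2-2d_i-4x_i\big)\le4\log\sum_ie^{-x_i}.$$

*Proof.* Let $g$ be an independent standard Gaussian vector on the subspace of $\xi_i$. Then
$$\mathbb Ee^{\|\xi_i\|^2/4}=\mathbb Ee^{\langle g,\xi_i\rangle/\sqrt2}\le\mathbb Ee^{\|g\|^2/4}\le e^{d_i/2}.$$
Bound the exponential of the maximum by a sum, and apply Jensen's inequality. ∎

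**Lemma 6 (Guo, Shamai and Verdú, 2005).** Let $\Gamma$ be a random vector with finite second moment. Put $\Gamma_s=\sqrt s\,\Gamma+Z$, where $Z$ is an independent standard Gaussian vector. Then
$$I(\Gamma;\Gamma_s)=\frac12\int_0^s\mathbb E\|\Gamma-\mathbb E[\Gamma\mid\Gamma_{s'}]\|^2\,ds'.$$

**Lemma 7 (Eigenvalue Jacobian; Muirhead, 1982).** The measure $(\det\Sigma)^{-(d+1)/2}\,d\Sigma$ on positive definite matrices is invariant under $\Sigma\mapsto A\Sigma A^\top$ for invertible $A$. Under it, the unordered log-eigenvalues have density
$$c_d\prod_{i<i'}2\sinh\big(|t_i-t_{i'}|/2\big),$$
where $c_d>0$ depends only on $d$.
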